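# Unavoidable Question-marks in Maximum *a Posteriori* Restoration of Multicolour Images

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fast algorithms for the maximum *a posteriori* (MAP) restoration of a multicolour image colour some pixels exactly and leave question-marks at the others. We ask how many pixels any polynomial algorithm can guarantee to restore. We take a nearest neighbour Potts prior with at least three colours on a cube of $N$ pixels in dimension $d\ge2$, symmetric independent noise, and a fixed ratio $\lambda>0$ between the weights of the data and of the prior. If $\lambda\ge 2d-\frac12$, one minimum cut restores every pixel. If $\lambda<2d-\frac12$, boundary pixels with at most $\lambda$ neighbours can be copied from the data but, unless P = NP, no polynomial algorithm can guarantee to restore $N^\delta$ further pixels, for any $\delta>0$. This remains true if errors are allowed and the correct pixels need only outnumber the wrong ones by $N^\delta$. The guarantees refer to the worst possible data. In the plane the threshold is $7/2$. We also disprove the cascade decoding rule conjectured for four colours by Ferrari, Frigessi and Gonzaga de Sá.

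*Keywords*: BAYESIAN IMAGE RESTORATION; CODING; COMPUTATIONAL COMPLEXITY; MINIMUM CUT; PARTIAL OPTIMALITY; POTTS MODEL

## 1. INTRODUCTION

The maximum *a posteriori* (MAP) restoration of a binary image under an Ising prior can be computed by a minimum cut (Greig *et al.*, 1989). For more colours, Ferrari *et al.* (1995) proposed to solve one binary problem for each colour, with all the other colours merged. A pixel won by a single colour has that colour in a MAP restoration. Any other pixel receives a question-mark (?). The same principle underlies the isolating cuts of Dahlhaus *et al.* (1994) and the method of Kovtun (2003), which has since been made faster (Gridchyn and Kolmogorov, 2013) and extended to restore more pixels (Shekhovtsov, 2014).

Ferrari *et al.* (1995) accepted the ?s as the price of NP-completeness, and remarked that one should expect at least some positive power of the number $N$ of pixels to remain blank. However, the difficulty must depend on the ratio $\lambda=h/\beta$ between the weight $h$ of the data and the inverse temperature $\beta$ of the prior. In the plane, for $\lambda\ge4$, the data image is its own restoration. So for which $\lambda$ are ?s unavoidable, and how many of them?

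The hardness results known to us do not answer this. Those of Barahona (1982), which Ferrari *et al.* invoked, require antiferromagnetic couplings. Boykov *et al.* (2001) and Veksler (1999) proved that minimizing a Potts energy is NP hard, the latter on a grid, but their reductions are free to choose the data terms. Li *et al.* (2016) treated planar graphs with general interactions. A threshold in a different model, an antiferromagnet with a penalized third state, is studied by Choi *et al.* (2026). In our problem the lattice, the prior and the noise are all fixed, and the only input is a picture.

We show that, for at least three colours on a cube in dimension $d\ge2$, the answer changes abruptly at $\lambda=2d-\frac12$. From this value upwards, all the pixels can be restored by one minimum cut. Below it, unless P = NP, a polynomial algorithm cannot guarantee to restore even $N^\delta$ pixels, apart from certain boundary pixels which can be copied from the data. Thus in the worst case the ?s of any such method fill almost the whole image.

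An example explains the value $7/2$ in the plane. Repeat the following two rows vertically, and continue the two chequered patterns to the left and to the right:

$$
\begin{array}{ccc|ccc}
0&1&\mathbf 0&\mathbf 2&1&2\\
1&0&1&1&2&1
\end{array}\tag{1.1}
$$

For $\lambda<4$ a chequered region has two equally good restorations, one in each of its colours, so it stores one bit. The two bold pixels are surrounded by 1s. Erasing both removes seven disagreements between neighbours at the price $2\lambda$, which is profitable exactly when $\lambda<7/2$. In that range the two bits interact. Three colours give three kinds of chequered region, and with these we can simulate the planar antiferromagnet in a field whose hardness Barahona (1982) established. We then let one bit occupy nearly all of the image. Padding of this kind is familiar from work on approximating witnesses of NP-problems (Sheldon and Young, 2013). Here it has to be done with the same fixed interaction, and for every $\lambda$ below the threshold.

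Section 2 gives the model and the exact algorithm. Section 3 proves the hardness result. Section 4 gives a counterexample to the cascade decoding conjectured by Ferrari *et al.* (1995), and Section 5 locates their experiments with respect to the threshold.

## 2. EXACT MAXIMUM A POSTERIORI RESTORATION ABOVE THE THRESHOLD

### 2.1. *Model*

Let $\Lambda=\{1,\dots,M\}^d$ and $N=M^d$. A *bond* $\langle ij\rangle$ is an unordered pair of nearest neighbours in $\Lambda$. Images take values in $\{0,\dots,c-1\}$, and the prior probability of $X$ is proportional to $\exp(\beta\sum_{\langle ij\rangle}\mathbf 1\{X_i=X_j\})$, with $\beta>0$. The data image $Y$ is obtained by changing each pixel independently, with probability $\epsilon$, to a uniformly chosen other colour. We assume that $0<\epsilon<(c-1)/c$ and put

$$h=\log\{(c-1)(1-\epsilon)/\epsilon\}>0,\qquad \lambda=h/\beta .$$

The MAP restorations are the minimizers of

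$$H(X)=\sum_{\langle ij\rangle}\mathbf 1\{X_i\ne X_j\}+\lambda\sum_{i\in\Lambda}\mathbf 1\{X_i\ne Y_i\}.\tag{2.1}$$

A bond with $X_i\ne X_j$ is *cut*. Throughout, $d$, $c$ and $\lambda$ are fixed and $Y$ is the input.

Let $g_i$ be the number of neighbours of $i$ in $\Lambda$. We call $i$ *interior* if $g_i=2d$, and *trivial* if $g_i\le\lambda$.

Choose a MAP restoration $\hat X$ for which the set $D=\{i:\hat X_i\ne Y_i\}$ is as small as possible. Returning any non-empty subset of $D$ to its data colours must strictly increase $H$. For a single pixel this gives

$$|\{j:\ j\text{ is a neighbour of }i,\ \hat X_j=\hat X_i\}|>\lambda\qquad(i\in D).\tag{2.2}$$

In particular $\hat X$ agrees with $Y$ at all trivial pixels.

### 2.2. *Coding and Decoding*

Call $i$ a *speck* if it is interior and its $2d$ neighbours have a common data colour, different from $Y_i$. A pixel is even or odd according to the sum of its coordinates.

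We code the data as a network. A source is joined to each even speck, and each odd speck to a sink, by an arc of capacity 1. Each even speck is joined to its odd neighbours among the specks by arcs of infinite capacity. Given a minimum cut, select the even specks on the source side and the odd specks on the sink side. Decode by giving each selected speck the colour of its neighbours, and leaving all other pixels as in $Y$.

*Theorem 1.* If $2d-\frac12\le\lambda<2d$, the decoded image is a MAP restoration, for any number of colours. If $\lambda\ge2d$, then $Y$ is a MAP restoration.

*Proof.* Take $\hat X$ and $D$ as above. If $\lambda\ge2d$, inequality (2.2) shows that $D$ is empty. Otherwise it shows that each $i\in D$ has $2d$ neighbours, all of colour $\hat X_i$ in $\hat X$.

Two adjacent pixels meet at most $4d-1$ bonds. If both were in $D$, returning them to their data colours would change $H$ by at most $4d-1-2\lambda\le0$, which is impossible. Hence $D$ is a set of pairwise non-adjacent specks.

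Conversely, recolouring any such set $D'$ gives energy $H(Y)-(2d-\lambda)|D'|$. So we must maximize $|D'|$. The cuts of finite capacity correspond exactly to these sets, and the capacity is the number of specks not selected. □

This is a bipartite matching problem, which takes $O(N^{3/2})$ steps (Hopcroft and Karp, 1973).

## 3. UNAVOIDABLE NUMBER OF QUESTION-MARKS

### 3.1. *Main Result*

A *partial restoration* is an element $X^*$ of $\{0,\dots,c-1,?\}^\Lambda$. Given a MAP restoration $\hat X$, count $+1$ for each non-trivial pixel with $X_i^*=\hat X_i$, count $0$ for each non-trivial pixel with $X^*_i={?}$, and count $-1$ for every other non-trivial pixel. The *score* of $X^*$ is the largest total that it obtains over all choices of $\hat X$.

*Theorem 2.* Let $d\ge2$, $c\ge3$, $0<\lambda<2d-\frac12$ and $\delta>0$. Suppose that a polynomial time algorithm returns a partial restoration with score at least $N^\delta$, for every data image on every sufficiently large cube. Then P = NP. In particular, computing a MAP restoration is NP hard.

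Call an algorithm *sound* if the pixels that it colours always agree with some one MAP restoration. Let $\theta$ be the supremum of the numbers $a\ge0$ for which a sound polynomial algorithm colours at least $N^a$ pixels of every data image on every large cube. Put $\theta=0$ if there is no such $a$.

*Corollary.* Let $d\ge2$, $c\ge3$ and $\lambda>0$, and assume that P ≠ NP. Then

$$\theta=\begin{cases}1&\text{if }\lambda\ge2d-\frac12,\\[2pt] \max\{0,\ 1-\lceil 2d-\lambda\rceil/d\}&\text{otherwise.}\end{cases}$$

Indeed, the trivial pixels are those with at least $k=\lceil2d-\lambda\rceil$ coordinates in $\{1,M\}$. Their number is of order $M^{d-k}$ if $k\le d$, and is 0 otherwise. They can be restored by inequality (2.2), and theorems 1 and 2 account for the other pixels. In the plane $\theta$ is 1 for $\lambda\ge7/2$, is $\frac12$ for $3\le\lambda<7/2$, and is 0 for $\lambda<3$.

For the rest of Section 3 we make the assumptions of theorem 2 and put

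$$\mu=\lambda/(2d),\qquad u=2d-\lambda>\tfrac12,\qquad w=2d-2,\qquad b=\lfloor 2d/\lambda\rfloor+1 .$$

### 3.2. *Localizing the Energy*

Our first lemma is a version of an observation in the proof of theorem 2 of Ferrari *et al.* (1995). It holds in every dimension and for any number of colours.

*Lemma 1.* If $Y$ has the constant colour $\alpha$ on a cube of side $b$ in $\Lambda$, so has every MAP restoration.

*Proof.* Suppose that $X\neq\alpha$ on a non-empty subset $S$ of the cube, and that $X=\alpha$ on the rest of it. Recolour $S$ with $\alpha$. On a line parallel to an axis, the number of cut bonds can increase only if all $b$ pixels of the line in the cube belong to $S$, and then by at most 2. There are at most $|S|/b$ such lines in each direction. Hence $H$ changes by at most $(2d/b-\lambda)|S|<0$. □

Next we share the data term among the bonds. Such rewritings of an energy are standard (Werner, 2007), but we need one that is exact up to the boundary. Call a bond *regular* if both its ends are interior, or if its ends satisfy $\lambda<g_i<g_j$.

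*Lemma 2.* There is $\kappa=\kappa(d,\lambda)>0$ such that, for every even $M\ge6$, there are weights $y_{ij}\in[0,1]$ on the bonds with the following properties:

(a) $\sum_jy_{ij}=\min(\lambda,g_i)$ for every $i$;

(b) $y_{ij}=\mu$ if $i,j\in\{3,\dots,M-2\}^d$;

(c) $\kappa\le y_{ij}\le1-\kappa$ on regular bonds.

*Proof.* A bond along which a coordinate goes from $x$ to $x+1$ is called odd or even according to the parity of $x$. Since $M$ is even, pixel $i$ has $d$ odd bonds and $g_i-d$ even bonds. The two ends of an even bond have the same number $g$ of neighbours. Start with the weights

$$p=\min(1,\lambda/d)\ \text{ on odd bonds},\qquad q_g=\min\{1,(\lambda-d)^+/(g-d)\}\ \text{ on even bonds}.$$

Then (a) holds. Also $p+q_{2d}=2\mu$, $q_{2d}<\mu<p$, and $q_g<1$ when $g>\lambda$.

Call a unit square *mixed* if it has two odd bonds, two even bonds and no trivial corner. A bond lies in at most $d-1$ mixed squares. On each mixed square subtract $\eta$ from the odd bonds and add $\eta$ to the even bonds. This preserves (a). If all four corners are interior, take $\eta=(p-\mu)/(d-1)$. Otherwise take a smaller positive constant $\eta$, with $q_g+(d-1)\eta<1$ for all $g>\max(\lambda,d)$.

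The final weights lie in $[\mu,p]$ on odd bonds, in $[q_{2d},\mu]$ on even bonds with interior ends, and in $[0,1]$ on the other even bonds. The bonds in (b) lie in exactly $d-1$ mixed squares, all with interior corners, so (b) holds.

A regular odd bond has weight less than 1 if $\lambda<d$, because then $p<1$. If $\lambda\ge d$, each of its ends has an even bond in a common second direction. It then lies in a mixed square, and again its weight is less than 1.

A regular even bond has interior ends. Its weight is positive if $\lambda>d$, because then $q_{2d}>0$. If $\lambda\le d$, it lies in a square with two odd bonds whose corners have at least $2d-1>\lambda$ neighbours. This square is mixed, and again the weight is positive.

The weights come from a finite set which does not depend on $M$, so (c) follows. □

Define the *excess* of a bond by

$$e_{ij}(X)=\mathbf 1\{X_i\ne X_j\}+y_{ij}\big(\mathbf 1\{X_i\ne Y_i\}+\mathbf 1\{X_j\ne Y_j\}-\mathbf 1\{Y_i\ne Y_j\}\big),$$

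and let $e(X)$ be the total excess. Always $0\le e_{ij}\le3$. On a regular bond,

$$e_{ij}=0\ \text{ if }X_i=X_j\in\{Y_i,Y_j\},\qquad e_{ij}\ge\kappa\ \text{ otherwise}.\tag{3.1}$$

By lemma 2(a),

$$H(X)=e(X)+\sum_i(\lambda-g_i)^+\mathbf 1\{X_i\ne Y_i\}+\sum_{\langle ij\rangle}y_{ij}\mathbf 1\{Y_i\ne Y_j\},\tag{3.2}$$

where the last sum does not depend on $X$.

### 3.3. *Ladders*

A *ladder* consists of two adjacent parallel segments of pixels, its *rails*, in the region where $y_{ij}=\mu$. The pairs of facing pixels are its *rungs*, numbered by consecutive integers $x$. The *cost* of a colouring is the excess of the bonds along the rails plus $w$ times the excess of the bonds across the rungs. Put $R=\lceil6/\kappa\rceil$.

We use three kinds of ladder. In each, the rungs $x\le0$ have data chequered in the colours 0 and 1.

- In a *door* ladder the rungs $x\ge1$ have data chequered in 1 and 2, aligned as in display (1.1).
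- In a *window* ladder the last rung is $x=1$. Its data and its colouring are both equal to a constant $\alpha\in\{0,1\}$.
- In a *wall* ladder the rungs are $-R<x\le1$. The data and the colouring of rung 1 are both equal to 2.

Put

$$\tau_2=\min(2,2u-1),\qquad\tau_1=\min(u,\tau_2),\qquad\varphi=\min(2,u),\qquad J=2\tau_1-\tau_2 .$$

If $\tau_1=\tau_2$ then $J=\tau_2>0$, and if $\tau_1=u$ then $J\ge1$. Thus $J>0$. For $s,s'\in\{0,1\}$ define

$$\tau(s,s')=\tau_1-\tau_1s+(\tau_2-\tau_1)s'+Jss',\tag{3.3}$$

so that $\tau(1,0)=0$, $\tau(0,0)=\tau(1,1)=\tau_1$ and $\tau(0,1)=\tau_2$.

*Lemma 3.*

(a) Let a door ladder contain the rungs $-1,\dots,2$. If its first rung has colour $s$ and its last rung has colour $1+s'$, the least possible cost is $\mu+\tau(s,s')$.

(b) Let a window ladder contain the rung $-1$. If its first rung has colour $s\in\{0,1\}$, the least possible cost is $\varphi\,\mathbf 1\{s\ne\alpha\}$.

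In (a) and (b) the minimum is attained by a colouring which, outside the rungs 0 and 1, has the colour of the end rung on the same side.

(c) Let $\omega$ be the least cost of a wall ladder. For each $s\in\{0,1\}$, it is attained by a colouring whose first rung has colour $s$.

*Proof.* In (b) we may take $\alpha=1$, by exchanging the rails and the colours 0 and 1. The constant colouring 1 has cost $\mu$ on a door ladder and cost 0 on a window ladder. Let $\Delta$ be the cost of a given colouring minus this value.

Each end rung has as many disagreements with the data as in the constant colouring. At every other pixel the bonds have total multiplicity $2+w=2d$. Hence

$$\Delta=(\text{number of cut rail bonds})+\sum_x\gamma_x,\qquad \gamma_x=w\,\mathbf 1\{\text{rung }x\text{ is cut}\}+\lambda(k_x-1),$$

where the sum omits the end rungs and $k_x$ counts the disagreements with the data on rung $x$.

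Call a rung *raw* if it is cut and equal to its data. A raw rung has $\gamma_x=u-2$. Any other cut rung has $\gamma_x\ge w\ge2$, and an uncut rung has $\gamma_x\ge0$.

Consider a maximal run of $r$ raw rungs. Between two consecutive rungs of the run both rails are cut, except that only one is cut between the rungs 0 and 1 of a door. At each end of the run there are two possibilities. Either a rail bond is cut, or the next rung is cut and not raw, in which case we use half of its $\gamma_x$. Each end therefore supplies at least 1, and nothing is used twice. The run contributes at least $r(u-2)+2(r-1)+2=ru$, less 1 if it contains both of the rungs 0 and 1.

All remaining terms are non-negative, so $\Delta\ge0$. Suppose now that the two end rungs have different colours.

- With no raw rung, $\Delta\ge2$, since both rails must be cut.
- With exactly one, $\Delta\ge u$.
- With two or more, $\Delta\ge2u-1$ for a door and $\Delta\ge2u$ for a window.

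This gives all the lower bounds except when the end colours are 0 and 2 and there is exactly one raw rung. That rung contains the colour 1, so one rail is cut at least twice and the other at least once. Hence $\Delta\ge u-2+3=u+1\ge\tau_2$.

For attainment, colour each side with the colour of its end rung. This gives $\Delta=0$ if the end colours agree and $\Delta=2$ otherwise. In a door, making both of the rungs 0 and 1 raw gives $\Delta=2u-1$. If the end colours are 0 and 1, making only rung 0 raw gives $\Delta=u$. If they are 1 and 2, making only rung 1 raw does the same. This proves (a) and (b).

For (c), giving colour 0 to all the chequered rungs costs at most 6. Since $wR\kappa>6$, an optimal colouring has a chequered rung of zero excess. By (3.1) that rung has a single colour, 0 or 1. Extending this colour to all earlier rungs does not increase the cost. Exchanging the rails and the colours 0 and 1 gives the other value of $s$. □

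### 3.4. *The Data Image*

We use two known results.

- Finding a maximum independent set is NP hard for planar graphs of maximum degree at most 3 (Garey and Johnson, 1977).
- Every planar graph with at most $n$ vertices has a visibility drawing, computable in polynomial time, with integer coordinates of size $O(n)$. In it the vertices are disjoint vertical segments. The edges are non-overlapping horizontal segments, each ending on its two vertices and meeting no other vertex (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986).

Let $G$ be a non-empty planar graph with at most $n$ vertices and maximum degree at most 3. Form $G'$ by inserting two new vertices in each edge. The old vertices have *type* $t(v)=0$, and the two new vertices on an edge have types 1 and 2. Direct each edge of $G'$ from type $t$ to type $t+1$. Types, and the colours derived from them, are taken modulo 3.

Put

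$$m=Kn,\qquad L=nm^2,\qquad T=nL,\qquad A=T^{d-2},$$

where $K$ is a large even integer depending only on $d$ and $\lambda$. Below, $C$ and the constants implicit in $O(\cdot)$ depend only on $d$ and $\lambda$, and not on $K$. The value of $C$ may change from line to line.

*Blocks.* Take a visibility drawing of $G$ in which one vertex $v^*$ is strictly to the right of all the others. This is arranged by moving a rightmost vertex further to the right. Scale the drawing by $4L$ and thicken each vertex by $L$ in the supremum norm. Thicken each edge vertically by $L$, and cut the part between its two vertex rectangles into a left half and a right half.

Each vertex of $G'$ now has a rectangle, with sides between $L$ and $CT$. The interiors of the rectangles are disjoint. Adjacent vertices share a vertical segment of length $2L$.

Let $Q$ be a rectangle which contains all these rectangles except that of $v^*$, and whose right side contains the left side of the rectangle of $v^*$. We take its coordinates to be multiples of $L$ and its sides to be $O(T)$. Regard pixels as unit cubes. Place $\Gamma=Q\times[0,T]^{d-2}$ inside $\Lambda$, at distance at least $2L$ from the boundary, with $M$ even and large enough for this.

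For $v\ne v^*$, the *block* $B_v$ is the product of the rectangle of $v$ with $[0,T]^{d-2}$. The block of $v^*$ is the whole of $\Lambda\setminus\Gamma$, and by its faces we mean those of $\Gamma$. The *depth* of a pixel of $B_v$ is its distance from $\Lambda\setminus B_v$ in the supremum norm. The pixels of depth at most $b$ form the *frame* of the block, and those of depth greater than $b+R$ form its *core*.

*Colours.* Let $\pi(i)$ be 0 for even pixels and 1 for odd pixels. In $B_v$ put $Y_i=t(v)+2$ on the frame and $Y_i=t(v)+\pi(i)$ elsewhere. Pixels in no block have colour 0.

We now alter the frames over certain *patches*. A patch is a set $I\times(b,T-b]^{d-2}$ on a face perpendicular to the first axis, where $I$ is an interval of values of the second coordinate. Its *height* is the length of $I$.

- For each edge of $G'$, choose a patch of height $m$ on the common face of the two blocks. Continue the chequered pattern of each block through its frame, up to this patch. This makes a *door*.
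- For each vertex $v$, choose one further patch, of height $m_v$, and give the constant colour $\alpha_v$ to the part of the frame of $B_v$ over it. This makes a *window*. For $v^*$ we use the right face of $\Gamma$.

The windows are specified by

$$f_v=\tau_1\,\mathrm{out}(v)-(\tau_2-\tau_1)\,\mathrm{in}(v)-J/2,\qquad m_v=b+\lceil m|f_v|/\varphi\rceil,\tag{3.4}$$

where $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are the degrees in the directed graph $G'$. We take $\alpha_v=t(v)$ if $f_v\ge0$ and $\alpha_v=t(v)+1$ otherwise.

All heights are $O(m)$, and $L\ge Km$. So the intervals $I$ on each face can be kept more than $b+R$ from one another and from the ends of the face. This completes the definition of $Y$, which uses only three colours.

Call a pixel *solid* if it is not part of a chequered pattern. Each solid pixel lies in a cube of side $b$ on which $Y$ is constant. By lemma 1, every MAP restoration agrees with $Y$ on the solid pixels.

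*Proposition.* There is a polynomial $\psi$, depending only on $d$ and $\lambda$, such that the following holds for every even $M\ge\psi(n)$. For each MAP restoration $\hat X$ of $Y$ there is $\chi\in\{0,1\}$ such that

(a) $\hat X_i=\chi$ at all but at most $\psi(n)$ non-trivial pixels, and

(b) $G$ has a maximum independent set which contains $v^*$ if $\chi=1$, and one which avoids $v^*$ if $\chi=0$.

### 3.5. *Proofs*

We first group pixels into *bundles* of parallel *rods*, a rod being a segment of pixels perpendicular to a face. Let $Z$ be the set of integer points of $(b+R,T-b-R]^{d-2}$. When $d=2$, $Z$ is a single point and $A=1$.

- A door bundle has the rods through $I\times Z$, extending for a distance $L/2$ into each of the two blocks.
- A window bundle has the rods over $I\times Z$, at distances $b,\dots,L/2$ from the face.
- Each face of each block has a wall bundle. Its rods cover the distances $b,\dots,b+R$ from the face. They stand over all the positions which are outside the patches and more than $b+R$ from the boundary of the face.

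The bundles are disjoint. Up to reflection and a cyclic shift of the colours, two adjacent rods of a bundle form a ladder of the corresponding kind. The rule $Y_i=t(v)+\pi(i)$ gives the alignment (1.1) at every door. A rod belongs to at most $w$ ladders, so for any colouring

$$\text{excess of the bonds within a bundle}\ \ge\ \frac1w\sum_{\text{its ladders}}\text{cost}.\tag{3.5}$$

Let $W$ be $\omega/w$ times the number of wall ladders, plus the excess at $X=Y$ of all the bonds joining two solid pixels. For $s\in\{0,1\}^{V(G')}$ define

$$\Phi(s)=\frac m2\sum_{v\to v'}\{\mu+\tau(s_v,s_{v'})\}+\frac\varphi2\sum_vm_v\mathbf 1\{t(v)+s_v\ne\alpha_v\},\qquad\Phi_0=\min_s\Phi(s).$$

Then $0\le\Phi\le Cnm$. By equations (3.3) and (3.4),

$$\Phi(s)=\text{constant}+\frac{mJ}4F(s)+O(n),\qquad F(s)=2\sum_{v\to v'}s_vs_{v'}-\sum_vs_v .\tag{3.6}$$

The function $F$ is integer valued. If two adjacent vertices have $s=1$, changing one of them to 0 decreases $F$. Hence the minimizers of $F$ are the indicators of the maximum independent sets of $G'$.

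*Upper bound for the excess.* Given $s$, define an image $X^s$ as follows. Keep $Y$ on the solid and the trivial pixels, and give the colour $t(v)+s_v$ to the other pixels of $B_v$. Then recolour each bundle by the optimal ladder colouring of lemma 3 for these end colours, using one rail for the rods of each parity.

Every ladder is now optimal. Inequality (3.5) is an equality, except for a term $O(1)$ from each rod with fewer than $w$ neighbours in its bundle. There are $O(A)$ such rods in each bundle. A door or window bundle of height $m'$ has at most $wm'A/2$ ladders.

Consider next a bond which is not within a bundle and does not join two solid pixels. If it meets a trivial pixel then $y_{ij}=1$, by lemma 2(a). Its ends then either both keep their data colours or share one of them, and its excess is 0. Otherwise it can have positive excess only if it is within a bounded distance of the boundary of a patch or of a face. There are $O(nA)$ such bonds. Altogether

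$$e(X^s)\le W+A\{\Phi(s)+Cn\}.$$

Now fix a MAP restoration $\hat X$. Since $X^s$ agrees with $Y$ on the trivial pixels, equation (3.2) gives $e(\hat X)\le e(X^s)$ for every $s$. In $\hat X$, the wall bundles and the bonds between solid pixels together have excess at least $W$. Here we use inequality (3.5), and the fact that the solid rungs of wall ladders have no excess. Therefore

$$\text{the excess in }\hat X\text{ of all the other bonds is at most }A(\Phi_0+Cn).\tag{3.7}$$

Call a core pixel *dirty* if it meets a regular bond of positive excess, and *clean* otherwise. By (3.1) and (3.7), there are at most $CnmA$ dirty pixels. A clean interior pixel of $B_v$ has colour $t(v)$ or $t(v)+1$, and all its neighbours have the same colour.

*Proof of part (a) of the proposition.* For each axis, mark the coordinate values taken by the dirty pixels and by the pixels within distance $b+R$ of $\Gamma$. At most $CT^{d-1}$ values are marked for each axis. We take $M$ large enough for some value in $\{2,\dots,M-1\}$ to be unmarked for each axis.

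The interior pixels with a given unmarked value of a given coordinate form a connected set of clean pixels of $B_{v^*}$. They therefore have a single colour, 0 or 1. Two such sets belonging to different axes intersect. Since $d\ge2$, all these sets have the same colour $\chi$. An interior pixel can differ from $\chi$ only if all its coordinates are marked, so there are at most $CT^{d(d-1)}$ interior exceptions.

A non-trivial boundary pixel is joined to an interior pixel by at most $d$ regular bonds, obtained by moving its extreme coordinates inwards one at a time. It has colour $\chi$ unless it is within distance $d$ of a dirty pixel or of an interior exception. The total number of exceptions is thus at most $CT^{d(d-1)}$, where $T=K^2n^4$. This bound does not depend on $M$.

*Proof of part (b) of the proposition.* For $z\in Z$, *slice* $z$ is the plane of pixels whose last $d-2$ coordinates equal $z$. Call it *good* if it contains fewer than $L/4$ dirty pixels and, when $d\ge3$, $z$ is not on the boundary of $Z$. The number of good slices is at least

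$$A(1-Cnm/L)=A(1-C/m).\tag{3.8}$$

Fix a good slice and a vertex $v\ne v^*$. In this slice the core of $B_v$ is a rectangle with sides at least $L-2(b+R)$. It has a completely clean row. It also has a completely clean column within distance $L/2$ of each of the two faces perpendicular to the first axis. The row meets both columns, so all three have one colour, which we write as $t(v)+s_v(z)$.

Similarly, the core of $B_{v^*}$ has a clean column in this slice within distance $L/2$ of the right face of $\Gamma$. This column runs through the whole interior of $\Lambda$, so it contains a pixel with an unmarked coordinate and has colour $\chi$. We put $s_{v^*}(z)=\chi$.

Take a door or window ladder with at least one rod in slice $z$. Where that rod meets one of our clean columns, both pixels of the rung have the colour of the column. Apply lemma 3 to the part of the ladder bounded by these rungs, or by such a rung and the solid rung of the window. Its cost is at least $\mu+\tau\{s_v(z),s_{v'}(z)\}$ for a door $v\to v'$, and at least $\varphi\,\mathbf 1\{t(v)+s_v(z)\ne\alpha_v\}$ for a window.

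In inequality (3.5), divide the term of each ladder equally between its two rods. In each door or window bundle, all but two of the rods in a good slice belong to $w$ ladders. Each of these rods receives at least half of the bound just obtained. Summing, and using (3.7), we find

$$\sum_{z\text{ good}}[\Phi\{s(z)\}-Cn]\le A(\Phi_0+Cn).\tag{3.9}$$

Suppose that $s(z)$ minimizes $F$ for no good $z$. By equation (3.6), each term on the left of inequality (3.9) is then at least $\Phi_0+mJ/4-Cn$, which is positive for large $K$. With the bound (3.8) this gives

$$(1-C/m)(\Phi_0+mJ/4-Cn)\le\Phi_0+Cn .$$

Since $\Phi_0\le Cnm$, it follows that $mJ\le Cn$. This is false when $K=m/n$ is large enough. Hence $G'$ has a maximum independent set $S'$ which contains $v^*$ if and only if $\chi=1$.

It remains to return to $G$. Let $E$ be its edge set, let $S=S'\cap V(G)$, and let $k$ be the number of edges of $G$ with both ends in $S$. The set $S'$ contains at most one new vertex from each edge of $G$, and none from these $k$ edges. Thus $|S'|\le|S|+|E|-k$. Conversely, every independent set of $G$ extends to an independent set of $G'$ with $|E|$ more vertices. So $|S|-k$ is at least the independence number of $G$.

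From each of the $k$ edges, delete from $S$ an end other than $v^*$. The result is a maximum independent set of $G$, and it contains $v^*$ if and only if $\chi=1$. □

*Proof of theorem 2.* Let $G$ be planar, with $n$ vertices and maximum degree at most 3. Choose an even $M\ge\psi(n)$, polynomial in $n$, such that the supposed algorithm applies and $N^\delta>2\psi(n)$. Run the algorithm on $Y$. Let $\hat X$ be a MAP restoration realizing the score of its output, and take $\chi$ from the proposition.

Replacing $\hat X$ by the constant image $\chi$ changes the total by at most $2\psi(n)$, so the total remains positive. Hence $\chi$ is the colour of a strict majority of the non-trivial pixels coloured by the algorithm, and we can read it from the output.

If $\chi=1$, select $v^*$ and delete it and its neighbours from $G$. Otherwise delete only $v^*$. Repeat on the remaining graph, keeping the same value of $n$. By part (b) of the proposition, after at most $n$ rounds the selected vertices form a maximum independent set.

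This argument needs no computability assumption on $\lambda$. Apart from finitely many fixed constants, the construction uses $\lambda$ only through the heights $m_v$. These are integers of size $O(m)$ which depend only on the pair $(\mathrm{in}(v),\mathrm{out}(v))$, and there are at most ten such pairs. We may therefore try all the polynomially many tables of heights, taking $\chi=0$ whenever the output has no majority for 0 or 1. Every trial yields an independent set, and the largest one is maximum. Thus P = NP.

Finally, an exact MAP restoration has score at least $(M-2)^d$, since interior pixels are non-trivial. This gives the last assertion. □

## 4. CASCADE CODING AND OTHER MODELS

For four colours, Ferrari *et al.* (1995) suggested a second stage. On the ?-clusters one solves the three binary problems in which the colours are merged two against two. They conjectured that, if the pair containing a given colour wins at a pixel in all three problems, then this is the MAP colour of that pixel. Theorem 2 limits how many pixels such a stage could guarantee. In fact the proposed rule can also give a wrong colour.

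Let $1<\lambda<4/3$, which holds for $c=4$, $\beta=1.2$ and $\epsilon=0.4$. On a $7\times7$ square, let every row of the data be

$$1\quad1\quad2\quad0\quad3\quad1\quad1 .$$

In the original problem and in every coded problem, the energy is at least the sum of the energies of the rows, with equality only if all the rows agree. It is therefore enough to consider one row. By lemma 1 with $d=1$, every run of length at least 2 in the data of a problem is preserved.

In the first stage, each of the single pixels 2, 0 and 3 is erased in its own binary problem, because $\lambda<2$. The problem for colour 1 preserves its data. Thus the three middle pixels are ?s.

In the second stage, code the pair containing 0 as 0. The three coded rows are

$$0010100,\qquad1100111,\qquad1110011 .$$

The last two are preserved. The first is restored to the constant 0, at cost $2\lambda$, since any other restoration costs at least $\min(2+\lambda,4)$. So the rule assigns colour 0 to the central pixel.

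However, the constant row 1 has energy $3\lambda$. Any other row preserving the outer pairs has at least two cut bonds. Keeping one, two or three of the middle data colours costs at least $2+2\lambda$, $3+\lambda$ or $4$ respectively, and keeping none costs at least $2+3\lambda$. All these exceed $3\lambda$. The unique MAP restoration is therefore constant, with colour 1 at the centre.

Our proof of theorem 2 uses the fact that the nearest neighbour lattice is bipartite, and so does theorem 1. We have not determined the threshold when diagonal neighbours also interact.

## 5. COMPARISON WITH THE SIMULATION STUDY

For three colours in the plane, theorem 1 applies when $\epsilon\le2/\{2+\exp(7\beta/2)\}$. Table 1 compares this value with the experiments of Ferrari *et al.* (1995).

TABLE 1

| $\beta$ | Threshold for $\epsilon$ | Smallest $\epsilon$ simulated | Corresponding $\lambda$ |
|---|---|---|---|
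| 1.4 | 0.015 | 0.2 | 1.49 |
| 1.2 | 0.029 | 0.2 | 1.73 |
| 1.0 | 0.057 | 0.1 | 2.89 |
| 0.7 | 0.147 | 0.3 | 2.20 |

All their experiments have $\lambda<3$. There, unless P = NP, no sound polynomial algorithm can guarantee to restore any positive power of $N$ pixels. Yet in several of these experiments more than 90% of the pixels were restored. The two facts are compatible, because theorem 2 concerns the worst data and makes no assertion about data drawn from the model. It shows that, at these parameter values, any guarantee of such performance must rest on an assumption about the data, as does the probabilistic analysis of Ferrari *et al.* (1995).
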